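\documentclass{article}

\usepackage{times}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\poly}{\operatorname{poly}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Envy-Free Lotteries over EFX Allocations Exist for Binary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the allocation of $m$ indivisible goods to $n$ agents with \emph{binary valuations}: every marginal value is $0$ or $1$, and arbitrary complementarities are allowed.
\citet{bu2023efx} proved that such agents always admit an allocation that is \emph{envy-free up to any item} (EFX).
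We prove that randomization can remove the remaining envy entirely.
There is always a lottery over complete EFX allocations that is exactly envy-free ex ante, even in the sense of stochastic dominance of bundle values.
Every outcome of the lottery can also be made envy-free by a subsidy of $0$ or $1$ per agent.
The main step is a deterministic theorem: for binary valuations and any priority order, some complete EFX allocation admits such subsidies and has no envy toward agents of lower priority.
The exact lottery can be computed in time $8^n\poly(n,m)$, and a lottery with ex-ante envy at most $\varepsilon$ can be computed in polynomial time for every fixed $\varepsilon>0$.
The stochastic dominance guarantee becomes impossible once marginal values in $\{0,1,2\}$ are allowed.
\end{abstract}

\section{Introduction}
An allocation is \emph{envy-free} if no agent prefers the bundle of another agent to her own.
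With indivisible items this is often unattainable, and the literature offers three main remedies.
One can relax the requirement to \emph{envy-freeness up to one item} (EF1)~\citep{lipton2004,budish2011} or to the stronger \emph{envy-freeness up to any item} (EFX)~\citep{caragiannis2019}.
One can compensate the envious agents with \emph{subsidies}~\citep{halpern2019}.
Or one can run a \emph{lottery} that is envy-free before it is drawn.

No remedy is satisfactory alone.
An EFX allocation may favor one agent over another for no reason, and an envy-free lottery may hand everything to one random winner.
\emph{Best-of-both-worlds} fairness therefore asks for a lottery that is envy-free \emph{ex ante} and whose outcomes are all nearly envy-free \emph{ex post}.
For additive valuations this is possible with EF1 outcomes~\citep{aziz2024}.
With EFX outcomes it is impossible for general monotone valuations, where even a single EFX allocation need not exist~\citep{akrami2026}.

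\emph{Binary valuations}, also called dichotomous valuations, are those whose marginal values are all $0$ or $1$.
They form one of the few classes with complementarities in which EFX allocations are known to exist for any number of distinct agents~\citep{bu2023efx}.
They also admit allocations that become envy-free with a subsidy of $0$ or $1$ per agent~\citep{barman2022}, although that construction does not guarantee even EF1.
Much more is known when the valuations are also \emph{submodular}.
For that case, \citet{babaioff2021} gave a lottery that is ex-ante envy-free and ex-post EFX.
\citet{bu2023efx} showed that the ex-post half of this guarantee does not depend on submodularity.
We ask whether the two halves together depend on it.

The lottery of \citet{babaioff2021} selects among welfare-maximizing allocations, and its analysis uses matroid exchange.
This approach is unavailable in the presence of complements.
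Consider two agents and four items, where both agents have the binary valuation $v(S)=\max\{0,|S|-2\}$.
\begin{itemize}
    \item Giving all the items to one agent yields the values $2$ and $0$.
    \item Every other allocation yields the values $1$ and $0$, or $0$ and $0$.
\end{itemize}
Thus every Pareto-optimal allocation gives everything to one agent, and none is EF1.
The envy-graph algorithm of \citet{bu2023efx} does handle complements, but it gives no control over who ends up envying whom.
Such control is what a lottery needs.

\subsection{Our Results}
Our main result (Theorem~\ref{thm:lottery}) is that, for any number of agents with binary valuations, there is a lottery over complete allocations with the following properties.
\begin{itemize}
    \item \emph{Ex ante}, the value that each agent has for her own bundle stochastically dominates the value that she has for the bundle of any other agent. In particular, the lottery is exactly envy-free in expectation.
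    \item \emph{Ex post}, every outcome is EFX and becomes envy-free with subsidies in $\{0,1\}$. Each agent's value varies by at most $1$ across the outcomes.
\end{itemize}
To our knowledge, the existence of an ex-ante envy-free lottery over complete allocations was open for this class even with EF1 as the only ex-post requirement.

We derive the lottery from a deterministic result (Theorem~\ref{thm:priority}).
For binary valuations and any ranking of the agents into priority classes, there is a complete EFX allocation that admits subsidies in $\{0,1\}$ and in which nobody envies an agent of lower priority.
It can be found in polynomial time when the number of classes is constant.
With a single class, this already achieves the guarantees of \citet{bu2023efx} and \citet{barman2022} in one allocation.

Our algorithm for the exact lottery takes time $8^n\poly(n,m)$, and we do not obtain a running time polynomial in $n$.
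For every fixed $\varepsilon>0$, ex-ante envy at most $\varepsilon$ is achievable in polynomial time with the same ex-post guarantees.
The same argument shows that a binary instance can be allocated repeatedly, with an EFX allocation in every round, so that the cumulative envy between two agents never exceeds $1$ (Theorem~\ref{thm:repeat}).
Finally, the restriction on the marginals cannot be relaxed to $\{0,1,2\}$ in the main theorem, even for two agents and three items (Proposition~\ref{prop:tight}).

\subsection{Related Work}
The closest results are those of \citet{bu2023efx}, \citet{babaioff2021} and \citet{barman2022} described above.
The mechanism of \citet{babaioff2021} is also truthful and efficient.
We make no claim about truthfulness, and the example above rules out Pareto optimality in our class.

For additive valuations, \citet{bu2024bobw} obtained ex-ante envy-freeness with ex-post EFX for two agents and for bi-valued instances.
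\citet{shah2026} obtained ex-ante envy-free lotteries over EFX and Pareto-optimal allocations for normalized \emph{Boolean} valuations, monotone or not.
There the values themselves lie in $\{0,1\}$, whereas a binary valuation can take $m+1$ values.
For subadditive valuations, \citet{feldman2024} combined ex-ante $\frac12$-envy-freeness with ex-post EF1 and $\frac12$-EFX.
For monotone valuations, \citet{kavitha2025} combined ex-ante $\frac12$-envy-freeness with partial EFX allocations.

\citet{brustle2020} showed that EF1 is compatible with a subsidy of at most $1$ per agent for additive valuations with item values at most $1$.
\citet{sarkar2026} proved the analogous statement for chores with binary marginals, and noted that the known construction for binary goods does not provide EF1.
\citet{panchapakesan2026} showed that, for submodular goods, there may be no EF1 allocation that any subsidies make envy-free.
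They also used duality and circulations to derive ex-ante envy-free lotteries from subsidy results that hold under \emph{every} rescaling of the individual valuations.
Binary valuations are not closed under rescaling.
Our Lemma~\ref{lem:weights} is a variant of their argument in which priorities take the place of rescaling.

Forbidding envy from high-priority to low-priority agents was proposed by \citet{bu2023prior}, for two classes and together with EF1.
Fairness in repeated allocation was studied for additive valuations by \citet{igarashi2024}.

Our algorithm builds on three known ideas.
Shrinking a bundle to a minimal envied subset is due to \citet{chaudhury2021}.
The observation that, for binary valuations, indifferences let one rotate a cycle while spending a single new item is due to \citet{bu2023efx}.
Lexicographic potentials that allow some agents to lose value were used for EFX by \citet{chaudhury2020}.
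What is new here is the choice of the cycle, together with a potential that records, for each bundle, the lowest priority among the agents who want it.

\section{Preliminaries}
There is a set $N$ of $n\ge2$ agents and a set $M$ of $m$ items.
Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$, accessed by value queries of unit cost.
It is \emph{binary} if $v_i(\emptyset)=0$ and $v_i(S\cup\{g\})-v_i(S)\in\{0,1\}$ for all $S\subseteq M$ and $g\notin S$.
A binary valuation is monotone and integer-valued, and satisfies $v_i(S)\le|S|$.
All valuations are binary except in Proposition~\ref{prop:tight}.

A \emph{partial allocation} $\A=(A_1,\dots,A_n)$ consists of pairwise disjoint subsets of $M$.
Its \emph{pool} is $P=M\setminus\bigcup_iA_i$, and it is \emph{complete} if $P=\emptyset$.
Agent $i$ \emph{envies} $j$ if $v_i(A_i)<v_i(A_j)$, and $\A$ is \emph{envy-free} if nobody envies anybody.
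A partial allocation $\B'$ \emph{dominates} $\B$ if $v_i(B'_i)\ge v_i(B_i)$ for all $i$, with at least one strict inequality.

\begin{definition}[EFX and Unit Subsidies]
A partial allocation $\A$ is \textbf{EFX} if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j\in N$ and all $g\in A_j$.
It \textbf{admits unit subsidies} if there is $p\in\{0,1\}^N$ with $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j\in N$.
\end{definition}

The EFX condition also applies to items of marginal value $0$.
If all subsidies equal $1$ they can be dropped, so a total of $n-1$ always suffices for an allocation that admits unit subsidies.

\begin{definition}[Ranking]
A \textbf{ranking} with $K$ classes is a surjective map $\rho:N\to\{1,\dots,K\}$, where a smaller rank means a higher priority.
An allocation \textbf{respects} $\rho$ if $i$ does not envy $j$ whenever $\rho(i)<\rho(j)$.
\end{definition}

\begin{definition}[Envy-Free Lottery]
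A \textbf{lottery} is a probability distribution over complete allocations.
It is \textbf{ex-ante envy-free} if $\mathbb{E}[v_i(A_i)]\ge\mathbb{E}[v_i(A_j)]$ for all $i,j\in N$.
It is \textbf{stochastically envy-free} if
\[\Pr[v_i(A_i)\ge t]\ \ge\ \Pr[v_i(A_j)\ge t]\qquad\text{for all }i,j\in N\text{ and }t\in\mathbb{R}.\]
\end{definition}

The second notion compares distributions of bundle values, and it implies the first.

\subsection{Levels and Critical Bundles}
Fix a vector $\ell\in\mathbb{Z}_{\ge0}^N$ of \emph{levels}.
We compare bundles with these levels, which stay fixed while the allocation changes.

\begin{definition}[Wanted and Critical Bundles]
Agent $i$ \textbf{wants} $S\subseteq M$ if $v_i(S)>\ell_i$.
Let $W(S)$ be the set of agents who want $S$.
The set $S$ is \textbf{wanted} if $W(S)\neq\emptyset$, and \textbf{unwanted} otherwise.
It is \textbf{critical} if it is wanted and all its proper subsets are unwanted.
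\end{definition}

The empty set is unwanted, and so is every subset of an unwanted set.
A critical subset of a wanted set can be found with $O(nm)$ queries: go through the items once, and delete an item whenever the remainder is still wanted.

\begin{proposition}\label{prop:critical}
If $S$ is critical, $i\in W(S)$ and $g\in S$, then $v_i(S)=\ell_i+1$ and $v_i(S\setminus\{g\})=\ell_i$.
\end{proposition}
\begin{proof}
We have $\ell_i+1\le v_i(S)\le v_i(S\setminus\{g\})+1\le\ell_i+1$, so equality holds throughout.
\end{proof}

\subsection{States}
\begin{definition}[State]
A partial allocation $\A$ is an \textbf{$\ell$-state} if every agent $i$ is of one of two kinds:
\begin{itemize}
    \item \textbf{poor}: $A_i$ is unwanted and $v_i(A_i)=\ell_i$;
    \item \textbf{rich}: $A_i$ is critical and $i\in W(A_i)$.
\end{itemize}
The state is \textbf{$\rho$-ordered} if no poor agent $i$ wants the bundle of an agent $j$ with $\rho(i)<\rho(j)$.
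\end{definition}

To \emph{demote} a rich agent is to move an arbitrary item from her bundle to the pool.
By Proposition~\ref{prop:critical}, the result is an $\ell$-state in which she is poor.

For an $\ell$-state $\A$, let $x_{ij}=1$ if $i$ wants $A_j$, and $x_{ij}=0$ otherwise.
Thus $x_{ii}=1$ exactly when $i$ is rich.
For $i\neq j$, put
\[e_{ij}(\A)=x_{ij}-x_{ii}\in\{-1,0,1\}.\]

\begin{proposition}\label{prop:state}
Every $\ell$-state $\A$ has the following properties.
\begin{itemize}
    \item[(a)] $v_i(A_i)=\ell_i+x_{ii}$ and $v_i(A_j)\le\ell_i+x_{ij}$ for all $i,j$.
    \item[(b)] $v_i(A_j)-v_i(A_i)\le e_{ij}(\A)\le x_{jj}-x_{ii}$ for all $i\ne j$.
    \item[(c)] $\A$ is EFX and admits unit subsidies.
    \item[(d)] If $\A$ is $\rho$-ordered, then $e_{ij}(\A)\le0$ whenever $\rho(i)<\rho(j)$, and $\A$ respects $\rho$.
\end{itemize}
\end{proposition}
\begin{proof}
Each bundle is unwanted or critical, so (a) follows from the definition of a state and Proposition~\ref{prop:critical}.
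This gives the first inequality of (b).
The second holds because only rich agents hold wanted bundles, that is, $x_{ij}\le x_{jj}$.

For (c), every set $A_j\setminus\{g\}$ with $g\in A_j$ is unwanted, so $v_i(A_j\setminus\{g\})\le\ell_i\le v_i(A_i)$.
By (b), the subsidies $p_i=1-x_{ii}$ remove all envy.

For (d), $e_{ij}(\A)=1$ means that $i$ is poor and wants $A_j$, which is excluded when $\rho(i)<\rho(j)$.
By (b), $\A$ then respects $\rho$.
\end{proof}

\section{Existence of EFX Allocations with Priorities and Unit Subsidies}
This section proves the deterministic theorem on which the lottery rests.
Write $\Lambda(n,K)=\min\{8^n,(n+1)^{2K}\}$.

\begin{theorem}\label{thm:priority}
For every binary valuation profile and every ranking $\rho$ with $K$ classes, there is a complete allocation that is EFX, admits unit subsidies and respects $\rho$.
It can be computed in time $\Lambda(n,K)\poly(n,m)$.
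\end{theorem}

To build a lottery we will need the same levels for all rankings, so we prove a more precise statement.

\begin{lemma}\label{lem:main}
Let $\B$ be an envy-free partial allocation, let $\ell_i=v_i(B_i)$ for all $i$, and let $\rho$ be a ranking with $K$ classes.
In time $\Lambda(n,K)\poly(n,m)$, Algorithm~\ref{alg:main} returns either a complete $\rho$-ordered $\ell$-state or an envy-free partial allocation that dominates $\B$.
\end{lemma}

We call an output of the second kind an \emph{improvement}.

\subsection{The Main Algorithm}
Since $\B$ is envy-free, it is an $\ell$-state in which everyone is poor, and it is $\rho$-ordered because none of its bundles is wanted.
The algorithm starts from this state and maintains a $\rho$-ordered $\ell$-state $\A$.

The \emph{want-graph} of $\A$ has an edge $(i,j)$ whenever $i\ne j$ and $i$ wants $A_j$.
Let $d(j)$ be the length of a shortest path from a poor agent to $j$, with $d(j)=\infty$ if there is no such path.
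In particular, $d(j)=0$ exactly when $j$ is poor.

\begin{algorithm}[H]
  \caption{Completing or improving an envy-free partial allocation}\label{alg:main}
  \KwIn{an envy-free partial allocation $\B$ and a ranking $\rho$}
  \KwOut{a complete $\rho$-ordered $\ell$-state, or an improvement of $\B$}
  Let $\ell_i\leftarrow v_i(B_i)$ for $i\in N$, and $\A\leftarrow\B$\;
  \While{the pool $P$ of $\A$ is nonempty}{
    Choose any $g\in P$\;
    \uIf{$d(j)=\infty$ for some agent $j$}{
        \Return{the improvement given by Rule $U_0$}\;
    }
    \uElseIf{$A_j\cup\{g\}$ is unwanted for some poor agent $j$}{
        Apply Rule $U_1$\;
    }
    \Else{
        Apply Rule $U_2$\;
    }
  }
  \Return{$\A$}
\end{algorithm}

\subsubsection{Rule $U_0$}
Suppose that $X=\{j:d(j)=\infty\}$ is nonempty.
The rule demotes every rich agent outside $X$ and returns the resulting partial allocation $\B'$.

\begin{lemma}\label{lem:u0}
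The partial allocation $\B'$ is envy-free and dominates $\B$.
\end{lemma}
\begin{proof}
The agents in $X$ are rich.
Hence $v_i(B_i')=\ell_i+1$ for $i\in X$ and $v_i(B'_i)=\ell_i$ for $i\notin X$, so $\B'$ dominates $\B$.
By Proposition~\ref{prop:state}(a), no agent $i$ values a bundle of $\B'$ above $\ell_i+1$, so the agents in $X$ envy nobody.

Now let $i\notin X$.
If $j\in X$, then $i$ does not want $B'_j=A_j$, since otherwise $d(j)\le d(i)+1<\infty$.
If $j\notin X$, then $B'_j$ is unwanted.
In both cases $v_i(B'_j)\le\ell_i=v_i(B'_i)$.
\end{proof}

\subsubsection{Rule $U_1$}
Suppose that $j$ is poor and $A_j\cup\{g\}$ is unwanted.
The rule adds $g$ to $A_j$.
We have $\ell_j=v_j(A_j)\le v_j(A_j\cup\{g\})\le\ell_j$, so $j$ remains poor.
The rich agents and their bundles do not change, so the result is again a $\rho$-ordered $\ell$-state.

\subsubsection{Rule $U_2$}
Suppose that neither of the previous rules applies.
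Then every $d(j)$ is finite, and $A_j\cup\{g\}$ is wanted for every poor agent $j$.
We associate a critical set $C_j$ with every agent $j$.
If $j$ is rich, let $C_j=A_j$.
If $j$ is poor, let $C_j$ be a critical subset of $A_j\cup\{g\}$.
In the latter case $g\in C_j$, because $A_j$ is unwanted.

\begin{definition}[Type and Claimant]
Each agent $j$ has a \textbf{type} and a \textbf{claimant} $f(j)\in W(C_j)$, defined as follows, with ties broken arbitrarily.
\begin{itemize}
    \item \textbf{Type I}: $W(C_j)$ contains a poor agent. Then $f(j)$ has the \emph{smallest} rank among the poor agents in $W(C_j)$.
    \item \textbf{Type II}: all agents in $W(C_j)$ are rich, and $j$ is poor. Then $f(j)$ has the \emph{largest} rank in $W(C_j)$.
    \item \textbf{Type III}: all agents in $W(C_j)$ are rich, and $j$ is rich. Then $f(j)$ is an agent of $W(A_j)$ with $d(f(j))=d(j)-1$. Such an agent exists because $1\le d(j)<\infty$.
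\end{itemize}
\end{definition}

The map $f:N\to N$ has a cycle, possibly of length one.
Let $Z$ be its set of agents, so that $f$ permutes $Z$.
Since $d(f(j))<d(j)$ for every $j$ of type III, some agent in $Z$ has type I or II.
Define
\[k=\min\{\rho(f(j)):j\in Z\text{ has type I or II}\}.\]
Choose an agent $j^*\in Z$ of type I or II that attains this minimum, taking one of type II if possible.
The rule has two steps.
\begin{enumerate}
    \item \emph{Rotation.} Simultaneously for all $j\in Z$, replace the bundle of $f(j)$ by
    \[
    \begin{cases}
    C_j&\text{if $j$ is rich or $j=j^*$},\\
    C_j\setminus\{g\}&\text{otherwise}.
    \end{cases}
    \]
    Agents outside $Z$ keep their bundles, and all unassigned items form the new pool.
    \item \emph{Demotion.} Demote every agent who is now rich and has rank greater than $k$.
\end{enumerate}

Several sets $C_j$ on the cycle may need the item $g$, and only one can have it.
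The rule may therefore make many rich agents poor and no poor agent rich.
This can happen when $j^*$ has type II.
In that case, what is gained is a critical bundle that is wanted only by agents of rank at most $k$, and the potential below counts this as progress.

In the next two lemmas, $\A$ is the state before the rule, $\A'$ is the result of the rotation, and $\A''$ is the result of the demotion.
Types and claimants always refer to $\A$.

\begin{lemma}\label{lem:u2}
Both $\A'$ and $\A''$ are $\ell$-states.
An agent of rank less than $k$ is rich in $\A''$ if and only if she is rich in $\A$.
Moreover, $\A''$ is $\rho$-ordered.
\end{lemma}
\begin{proof}
The sets $C_j\setminus\{g\}\subseteq A_j$ for $j\in Z$ are disjoint from each other and from the bundles of the agents outside $Z$.
The item $g$ is assigned only if $j^*$ is poor, and then only to $f(j^*)$.
So $\A'$ is a partial allocation.
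If $f(j)$ receives $C_j$, she is rich, because $C_j$ is critical and she wants it.
If she receives $C_j\setminus\{g\}$ for a poor $j$, she is poor by Proposition~\ref{prop:critical}.
Thus $\A'$ is an $\ell$-state, and hence so is $\A''$.

If $j\in Z$ has type III, then $f(j)$ is rich in both $\A$ and $\A'$.
So the rotation changes the status of an agent only if she is the claimant of some $j\in Z$ of type I or II, and such an agent has rank at least $k$.
The demotion affects only ranks greater than $k$.
This proves the second statement.

Finally, suppose that an agent $i$ is poor in $\A''$ and wants $A''_h$, where $\rho(i)<\rho(h)$.
Then $h$ is rich in $\A''$, so $\rho(h)\le k$ and $A''_h=A'_h$.
Therefore $\rho(i)<k$, and $i$ is poor in $\A$ as well.
If $h\notin Z$, then $A''_h=A_h$, which contradicts the assumption that $\A$ is $\rho$-ordered.
If $h=f(j)$ with $j\in Z$, then $A''_h=C_j$, since $h$ is rich in $\A'$.
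Now $i$ is a poor agent in $W(C_j)$, so $j$ has type I and $\rho(h)=\rho(f(j))\le\rho(i)$.
This is again a contradiction.
\end{proof}

For a critical set $S$, let $q(S)=\max\{\rho(i):i\in W(S)\}$.
For a state and each $s\in\{1,\dots,K\}$, let
\[a_s=|\{j: j\text{ is rich and }\rho(j)=s\}|,\qquad b_s=|\{j: j\text{ is rich and }q(A_j)=s\}|.\]
The \emph{potential} of the state is the vector
\[\Phi=(b_1,a_1,b_2,a_2,\dots,b_K,a_K).\]

\begin{lemma}\label{lem:potential}
The vector $\Phi(\A'')$ is lexicographically greater than $\Phi(\A)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:u2}, $a_s$ is unchanged for $s<k$.

The critical bundles of $\A'$ are exactly those of $\A$, possibly with new holders, together with the additional bundle $C_{j^*}$ if $j^*$ is poor.
Note that $q(C_{j^*})\ge\rho(f(j^*))=k$.
A critical bundle $S$ of $\A'$ with $q(S)\le k$ is held by an agent who wants it.
Her rank is therefore at most $k$, and $S$ survives the demotion.
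It follows that $b_s$ is unchanged for $s<k$ and that $b_k$ does not decrease.

If $j^*$ has type II, then $j^*$ is poor, and $q(C_{j^*})=k$ by the choice of $f(j^*)$.
So $b_k$ increases, which proves the lemma in this case.

If $j^*$ has type I, then no agent of type II in $Z$ has a claimant of rank $k$, by the choice of $j^*$.
Claimants of agents of type I are poor in $\A$.
Hence every agent of rank $k$ who is rich in $\A$ either lies outside $Z$ or is the claimant of an agent of type III in $Z$.
She is rich in $\A'$ and is not demoted.
In addition, $f(j^*)$ has rank $k$, is poor in $\A$, and is rich in $\A''$.
So $a_k$ increases while no earlier coordinate decreases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priority}}
\noindent\textbf{Proof of Lemma~\ref{lem:main}:}
Rules $U_1$ and $U_2$ maintain a $\rho$-ordered $\ell$-state, so the output is correct if the pool becomes empty.
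If the algorithm stops at Rule $U_0$, the output is correct by Lemma~\ref{lem:u0}.

To bound the running time, we count the possible potentials.
Let $n_s$ be the number of agents of rank $s$.
The vector $(a_1,\dots,a_K)$ takes at most $\prod_s(n_s+1)\le\min\{2^n,(n+1)^K\}$ values.
The vector $(b_1,\dots,b_K)$ has nonnegative integer entries with sum at most $n$.
As $K\le n$, it takes at most $\binom{n+K}{K}\le\min\{4^n,(n+1)^K\}$ values.
Thus $\Phi$ takes at most $\Lambda(n,K)$ values.

Rule $U_1$ leaves $\Phi$ unchanged, so by Lemma~\ref{lem:potential} Rule $U_2$ is applied fewer than $\Lambda(n,K)$ times.
Rule $U_1$ shrinks the pool, so it is applied at most $m$ times in a row.
There are therefore at most $(m+1)\Lambda(n,K)$ iterations, and each takes polynomial time. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:priority}:}
Start with the empty partial allocation $\B$, which is envy-free, and run Algorithm~\ref{alg:main}.
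Whenever it returns an improvement, replace $\B$ by that improvement and run it again.
Each improvement increases the integer $\sum_iv_i(B_i)$, which is at most $\sum_i|B_i|\le m$.
After at most $m+1$ runs we obtain a complete $\rho$-ordered state.
It has the required properties by Proposition~\ref{prop:state}(c) and (d). \qed

\section{Existence of Envy-Free Lotteries over EFX Allocations}
We now prove the main theorem.

\begin{theorem}\label{thm:lottery}
For every binary valuation profile, there are integers $(\ell_i)_{i\in N}$ and a stochastically envy-free lottery over at most $n(n-1)+1$ complete allocations such that every outcome $\A$ is EFX, admits unit subsidies, and satisfies $v_i(A_i)\in\{\ell_i,\ell_i+1\}$ for all $i$.

Given any envy-free partial allocation $\B^0$, one can also require $\ell_i\ge v_i(B_i^0)$ for all $i$.
The lottery can be computed in time $8^n\poly(n,m)$.
\end{theorem}

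\subsection{From Rankings to Weights}
Let $D=\{(i,j)\in N\times N:i\ne j\}$, and write $e(\A)=(e_{ij}(\A))_{(i,j)\in D}$.
By duality, it will suffice to find, for each weight vector $w\in\mathbb{R}^D_{\ge0}$, a complete state with $w\cdot e(\A)\le0$.
We split $w$ into a circulation, which the subsidies handle, and an acyclic part, which the ranking handles.

\begin{lemma}\label{lem:weights}
For every $w\in\mathbb{R}^D_{\ge0}$ there is a ranking $\rho_w$ such that $w\cdot e(\A)\le0$ for every $\ell$ and every $\rho_w$-ordered $\ell$-state $\A$.
If $w$ is rational, $\rho_w$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Start with $u=w$.
While the edges with $u_{ij}>0$ contain a directed cycle, subtract the smallest weight on that cycle from each of its edges.
Each such step removes an edge, so there are at most $|D|$ steps.
At the end, $u\ge0$ has acyclic support.
The difference $c=w-u$ is nonnegative and satisfies $\sum_{j\ne i}c_{ij}=\sum_{j\ne i}c_{ji}$ for every $i$.
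Let $\rho_w$ be a topological order of the support of $u$, so that $u_{ij}>0$ implies $\rho_w(i)<\rho_w(j)$.

Let $\A$ be a $\rho_w$-ordered state.
Proposition~\ref{prop:state}(d) gives $u\cdot e(\A)\le0$, and Proposition~\ref{prop:state}(b) gives
\[c\cdot e(\A)\le\sum_{(i,j)\in D}c_{ij}(x_{jj}-x_{ii})=\sum_{i\in N}x_{ii}\Bigl(\sum_{j\ne i}c_{ji}-\sum_{j\ne i}c_{ij}\Bigr)=0.\]
Adding the two inequalities proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lottery}}
If no $\B^0$ is given, let it be the empty partial allocation.

\medskip
\noindent\textbf{Existence.}
Among the envy-free partial allocations that give each agent $i$ value at least $v_i(B_i^0)$, let $\B$ maximize $\sum_iv_i(B_i)$.
Put $\ell_i=v_i(B_i)$, and let $\mathcal{S}$ be the finite set of complete $\ell$-states.
Since $\B$ has no improvement, Lemma~\ref{lem:main} shows that $\mathcal{S}$ contains a $\rho$-ordered state for every ranking $\rho$.
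By Lemma~\ref{lem:weights}, the system
\begin{equation}\label{eq:dual}
w\ge0,\qquad w\cdot e(\A)\ge1\quad\text{for all }\A\in\mathcal{S}
\end{equation}
has no solution.
By Farkas' lemma, there is a vector $\lambda$ with
\begin{equation}\label{eq:primal}
\lambda\ge0,\qquad\sum_{\A\in\mathcal{S}}\lambda_\A=1,\qquad\sum_{\A\in\mathcal{S}}\lambda_\A\, e_{ij}(\A)\le0\quad\text{for all }(i,j)\in D.
\end{equation}
A basic solution of~\eqref{eq:primal} has at most $|D|+1=n(n-1)+1$ positive entries.
We take it as our lottery.
The ex-post properties follow from Proposition~\ref{prop:state}(a) and (c).

To check stochastic envy-freeness, fix $i\ne j$.
As the values are integers, it suffices to consider integer thresholds $t$.
By Proposition~\ref{prop:state}(a), we have $\Pr[v_i(A_i)\ge t]=1$ for $t\le\ell_i$, and $\Pr[v_i(A_j)\ge t]=0$ for $t\ge\ell_i+2$.
For $t=\ell_i+1$, condition~\eqref{eq:primal} gives
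\[\Pr[v_i(A_j)\ge t]-\Pr[v_i(A_i)\ge t]=\mathbb{E}[x_{ij}-x_{ii}]\le0.\]

\noindent\textbf{Computation.}
We use the ellipsoid method in the following form~\citep[Theorem~6.4.1]{gls1988}.
Consider a polyhedron in $\mathbb{R}^D$ defined by inequalities whose coefficients and right-hand sides lie in $\{-1,0,1\}$.
Suppose that an oracle, given a rational point, either confirms membership or returns a violated defining inequality.
Then a deterministic algorithm, using $\poly(|D|)$ time and oracle calls, either finds a point of the polyhedron or correctly declares it empty.

Start with $\B=\B^0$, define $\ell$ and $\mathcal{S}$ from $\B$ as above, and apply this algorithm to~\eqref{eq:dual}.
If a query $w$ has a negative entry, return the corresponding nonnegativity constraint.
Otherwise, run Algorithm~\ref{alg:main} on $\B$ and $\rho_w$.
If it returns a complete state $\A$, return the inequality $w\cdot e(\A)\ge1$, which is violated by Lemma~\ref{lem:weights}.
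If it returns an improvement, replace $\B$ by it and restart the whole procedure.
Should the ellipsoid algorithm output a solution $w$ of~\eqref{eq:dual}, then Algorithm~\ref{alg:main} on $\B$ and $\rho_w$ must return an improvement, and we restart in this case too.

There are at most $m$ improvements, so some run declares~\eqref{eq:dual} infeasible.
Let $\mathcal{S}'$ be the set of the $\poly(n)$ states found during that run.
All the oracle's answers are also valid for the system in which $\mathcal{S}'$ replaces $\mathcal{S}$, so that system is infeasible as well.
Hence~\eqref{eq:primal} has a solution supported on $\mathcal{S}'$, and linear programming finds a basic one in polynomial time.
The verification above applies to this lottery, and improvements never decrease a level.
In total we make $(m+1)\poly(n)$ calls to Algorithm~\ref{alg:main}, each of which takes time at most $8^n\poly(n,m)$. \qed

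\medskip
EFX and stochastic envy-freeness are both preserved when each $v_i$ is replaced by $\varphi_i\circ v_i$ for a nondecreasing function $\varphi_i$.
The same lottery is therefore ex-post EFX and ex-ante envy-free for all such utilities at once, whatever the agents' attitudes to risk.

\subsection{Repeated Allocation and Polynomial-Time Approximation}
A simple rule can replace the linear program if a small error is acceptable: allocate the items repeatedly, and give priority to the agents who have been rich least often.

\begin{theorem}\label{thm:repeat}
The following hold for every binary valuation profile.
\begin{itemize}
    \item[(a)] There is an infinite sequence $\A^1,\A^2,\dots$ of complete EFX allocations, each admitting unit subsidies, such that
    \[\sum_{s=1}^T\bigl(v_i(A^s_j)-v_i(A_i^s)\bigr)\le1\qquad\text{for all }i,j\in N\text{ and all }T\ge1.\]
    \item[(b)] For every integer $T\ge1$, one can compute in time $T(n+1)^{2T}\poly(n,m)$ a lottery with the ex-post properties of Theorem~\ref{thm:lottery} such that, for all $i,j\in N$ and $t\in\mathbb{R}$,
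    \[\mathbb{E}[v_i(A_i)]\ge\mathbb{E}[v_i(A_j)]-\frac1T\qquad\text{and}\qquad\Pr[v_i(A_i)\ge t]\ge\Pr[v_i(A_j)\ge t]-\frac1T.\]
\end{itemize}
\end{theorem}
\begin{proof}
Fix an envy-free partial allocation $\B$ with levels $\ell_i=v_i(B_i)$.
Let $r_i^s$ be the number of rounds among the first $s$ in which agent $i$ is rich, with $r_i^0=0$.
In round $s+1$, use the ranking with $\rho(i)<\rho(j)$ if and only if $r_i^s<r_j^s$, and let $\A^{s+1}$ be the output of Algorithm~\ref{alg:main} on $\B$ and $\rho$.
Assume for now that no improvement is returned.

Fix $i\ne j$, and put $E^s=\sum_{\tau=1}^se_{ij}(\A^\tau)$ and $\Delta^s=r_j^s-r_i^s$.
We claim that
\begin{equation}\label{eq:cumulative}
E^s\le\min\{\Delta^s,1\}\qquad\text{for all }s\ge0.
\end{equation}
This is clear for $s=0$.
For the inductive step, let $\eta=e_{ij}(\A^{s+1})$ and $\delta=\Delta^{s+1}-\Delta^s$.
Proposition~\ref{prop:state}(b) gives $\eta\le\delta\le1$.
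If $\Delta^s\le0$, then $E^{s+1}\le\Delta^s+\delta=\Delta^{s+1}\le1$.
If $\Delta^s\ge1$, then $\rho(i)<\rho(j)$ in this round, so $\eta\le0$ by Proposition~\ref{prop:state}(d).
Hence $E^{s+1}\le1+\min\{\delta,0\}\le\min\{\Delta^{s+1},1\}$.
This proves~\eqref{eq:cumulative}.

For (a), choose a $\B$ that has no improvement, and combine~\eqref{eq:cumulative} with Proposition~\ref{prop:state}(b) and (c).

For (b), start from $\B=\B^0$ and run $T$ rounds.
Whenever an improvement is returned, replace $\B$ by it and restart from the first round; this happens at most $m$ times.
The counts used in these rounds lie in $\{0,\dots,T-1\}$, so each ranking has at most $T$ classes, and Lemma~\ref{lem:main} gives the running time.
By~\eqref{eq:cumulative}, the uniform lottery over the final $\A^1,\dots,\A^T$ satisfies $\mathbb{E}[e_{ij}]\le1/T$.
The first inequality follows from Proposition~\ref{prop:state}(b).
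The second follows by considering the three ranges of $t$ in the proof of Theorem~\ref{thm:lottery}.
\end{proof}

The bound in (a) is optimal, as two agents who both value a single item show.

\subsection{Larger Marginals}
For general valuations, ex-ante envy-freeness and ex-post EFX are known to conflict already for two agents~\citep{feldman2024}.
The following small example shows that Theorem~\ref{thm:lottery} fails as soon as the marginal value $2$ is permitted.

\begin{proposition}\label{prop:tight}
There is an instance with two agents, three items and marginal values in $\{0,1,2\}$ in which no lottery over complete EFX allocations is stochastically envy-free.
With marginal values in $\{0,1,2,3\}$, there is such an instance in which none is ex-ante envy-free.
\end{proposition}
\begin{proof}
Let $M=\{g_1,g_2,g_3\}$ and $\beta\in\{2,3\}$.
For $i\in\{1,2\}$, define
\[v_i(S)=\begin{cases}
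\beta&\text{if }M\setminus\{g_i\}\subseteq S,\\
1&\text{if }g_i\in S\text{ and }S\ne M,\\
0&\text{otherwise}.
\end{cases}\]
These valuations are monotone, with marginal values in $\{0,\dots,\beta\}$.

In a complete EFX allocation, no agent $i$ has an empty bundle or a single item other than $g_i$.
Otherwise her value would be $0$, while the other bundle would properly contain $\{g_i\}$.
The only candidates are therefore $(\{g_1\},\{g_2,g_3\})$ and $(\{g_1,g_3\},\{g_2\})$.
In both, each agent values her own bundle at $1$, and the agent with one item values the other bundle at $\beta$.

One of the two allocations has probability at least $\frac12$.
So some agent always has value $1$, yet values the other bundle at $\beta$ with probability at least $\frac12$.
This violates stochastic envy-freeness for $\beta=2$, and ex-ante envy-freeness for $\beta=3$.
\end{proof}

\section{Conclusion}
For binary valuations, the three standard remedies for indivisibility are compatible: one lottery over complete allocations is stochastically envy-free, while each of its outcomes is EFX and admits unit subsidies.
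No assumption beyond binary marginals is needed.
The main question that remains is computational.
Our algorithm is polynomial for a constant number of priority classes, but the exact lottery uses rankings with $n$ classes.
A polynomial-time algorithm for the task in Lemma~\ref{lem:main} with arbitrary rankings would compute the exact lottery in polynomial time as well.

\end{document}
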